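# A Square-Root Law for the Local Gauss-Seidel Acceleration of a Proximity Algorithm for L1/TV Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a component-wise Gauss-Seidel sweep can accelerate the proximity algorithm of Li, Micchelli, Shen and Xu for the isotropic L1/TV model. Suppose that the solution is unique, that strict complementarity holds, and that the step size satisfies $\rho\le 1/8$. Let $1-g_J$ and $1-g_{GS}$ be the local convergence factors without and with the sweep. For every fixed order of the pixels we prove that $g_{GS}\le 20n\sqrt{g_J}$, where $n$ is the size of the largest cluster of pixels changed by denoising. The exponent $1/2$ is optimal. For the usual orders and an interval of regularization parameters $\lambda$, we construct real-valued $4\times4$ images on which $g_J\to0$ and $g_{GS}$ has the order of $\sqrt{g_J}$. The sweep can also destroy convergence. For $3/2\le\lambda<2$, every step size and every fixed order, there is a real-valued $4\times4$ image on which the Gauss-Seidel algorithm cycles from suitable initial vectors.

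## 1 Introduction

The L1/TV model restores an image corrupted by impulsive noise by minimizing a weighted sum of the $\ell^1$-distance to the data and the total-variation. Li, Micchelli, Shen and Xu [7] proposed two proximity algorithms for this model. The first, which we call the Jacobi algorithm, updates all pixels at once. They proved that it converges from arbitrary initial vectors if its step size $\rho$ is at most $1/8$. The second, the Gauss-Seidel algorithm, updates the pixels one after another and uses each new value immediately. In their experiments it needs between 1.4 and 2.2 times less CPU-time than the method of Chambolle and Pock [3]. Neither its convergence nor its rate is analyzed in [7].

Earlier work related to these algorithms falls into two groups. The first group concerns convergence. The Jacobi algorithm is a form of the method of [3], whose step size range has since been enlarged by the factor $4/3$ (see, e.g., [1]). Convergent splitting methods can be built from symmetric Gauss-Seidel sweeps [2], or from cyclic sweeps that meet a relative error condition [9]. On the other hand, the alternating direction method with three blocks may diverge [4], even if the last constraint matrix is the identity [11]. These counterexamples rely on the freedom to choose the matrices, which the L1/TV model does not offer.

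The second group concerns rates. For consistently ordered positive definite linear systems, the Gauss-Seidel iteration is asymptotically twice as fast as the Jacobi iteration, and optimal over-relaxation reduces the number of iterations to the order of its square root [12]. Local rates of primal-dual methods of Jacobi type were obtained in [8] by linearizing at a strictly complementary solution.

We compare the two algorithms of [7] by the same linearization, writing their local convergence factors as $1-g_J$ and $1-g_{GS}$. For the isotropic total-variation we obtain three results.

1. If the solution is unique, strict complementarity holds and $\rho\le1/8$, then $g_{GS}\le20n\sqrt{g_J}$ for every fixed order of the pixels. Here $n$ is the size of the largest cluster of changed pixels (Theorem 3.3).
2. The square root is attained, with $n=3$ and the column-by-column order of [7], for every $\rho\le1/8$ and $1+1/\sqrt2<\lambda<9/5$. Thus the local speed-up is unbounded, although no over-relaxation is used (Theorem 4.2).
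3. For $3/2\le\lambda<2$, no positive step size and no fixed order make the Gauss-Seidel algorithm converge for all images and all initial vectors (Theorem 5.1).

The examples are real-valued images and exist in every size $q\times q$ with $q\ge4$. In each of them a slow oscillation is coupled to a damped motion, and the sweep changes the coupling. The two possible outcomes are known in mechanics, as the damped vibration absorber [5] and as destabilization by damping [13]. Our contribution is to realize both within the L1/TV model and to prove the matching bound.

The paper has six sections. Section 2 describes the algorithms and their local form. Section 3 proves the limit on acceleration, and Section 4 constructs images that attain it. Section 5 constructs images on which convergence fails. Section 6 contains our conclusions.

## 2 The Algorithms and Their Local Form

In this section we recall the two algorithms and express their local rates through the roots of a polynomial.

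For a $q\times q$ image $u$ and a pixel $p=(i,j)$, let
$$(Bu)_p:=(u_{ij}-u_{i-1,j},\ u_{ij}-u_{i,j-1}),$$
where a difference involving a missing neighbor is zero. We have $\|B\|^2<8$. Let $\varphi(d):=\sum_p\|d_p\|$. Given an image $x$ and $\lambda>0$, the isotropic L1/TV model is
$$\min_u\ \lambda\|u-x\|_1+\varphi(Bu).\tag{1}$$

Let $\alpha,\beta>0$ and $\rho:=\beta/(\lambda\alpha)$. Both algorithms obtain $u^{k+1}$ from $u=u^k$ by the updates
$$u_p\longleftarrow x_p+\operatorname{prox}_{\frac1\alpha|\cdot|}\left(u_p-x_p-\rho\,[B^\top(Bu-d^k+b^k)]_p\right),\tag{2}$$
and then set
$$d^{k+1}=\operatorname{prox}_{\frac1\beta\varphi}(Bu^{k+1}+b^k),\qquad b^{k+1}=b^k+Bu^{k+1}-d^{k+1}.\tag{3}$$
The Jacobi algorithm [7, Algorithm 1] performs the updates (2) simultaneously. The Gauss-Seidel algorithm [7, Algorithm 2] performs them in a fixed order. We follow the matrix form of the iteration in [7], since some signs of the $d$-terms in its formulas (39) and (40) are misprinted. Note that $b_p^{k+1}=\Pi(b_p^k+(Bu^{k+1})_p)$, where $\Pi$ is the projection onto the disk of radius $1/\beta$ about the origin.

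The two algorithms have the same fixed points. These are the triples $(u,Bu,y/\beta)$ which satisfy, with $f:=B^\top y$, the optimality conditions for (1):
$$\begin{aligned}
y_p&=(Bu)_p/\|(Bu)_p\|&&\text{if }(Bu)_p\ne0,&\qquad\|y_p\|&\le1&&\text{otherwise},\\
f_p&=\lambda\operatorname{sign}(x_p-u_p)&&\text{if }u_p\ne x_p,&\qquad|f_p|&\le\lambda&&\text{otherwise}.
\end{aligned}\tag{4}$$
We call the fixed point *nondegenerate* if the inequalities in (4) are strict. This is strict complementarity.

A pixel is *free* if $u_p\ne x_p$. We assume that the set $V$ of free pixels is not empty. Let $E$ be the set of those $p$ for which $(Bu)_p$ involves a free pixel, so that $|E|\le3|V|$. Two free pixels are linked if they occur in the same $(Bu)_p$. The resulting connected components of $V$ are the *clusters*.

Near a nondegenerate fixed point, (2) returns $x_p$ for every $p\notin V$. For $p\notin E$, the vector $b_p$ then follows the nonexpansive recursion $b_p\mapsto\Pi(b_p+(Bx)_p)$, and it does not enter the update of any free pixel. The local behavior is therefore governed by a real analytic *reduced map* acting on $(u_V,d_E,b_E)$.

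We define $g_J$ and $g_{GS}$ by letting $1-g_J$ and $1-g_{GS}$ be the largest modulus of an eigenvalue other than $1$ of the Jacobian matrix of the respective reduced map at the fixed point. If $1$ is not an eigenvalue and this modulus is less than one, it is exactly the local root-convergence factor [10, Theorem 10.1.4]. Lemma 2.2 will explain why the eigenvalue $1$ is left out.

To describe the eigenvalues, we introduce a matrix $C$ with columns indexed by $V$ and a diagonal matrix $\Gamma$. Vectors $w\in\mathbb R^V$ are extended by zero. If $p=(i,j)\in E$ and $(Bu)_p\ne0$, we write $y_p=(y_p^1,y_p^2)$ and give $C$ one row $c_p^\top$, and $\Gamma$ one entry $\gamma_p$, defined by
$$c_p^\top w:=y_p^2\,(w_{ij}-w_{i-1,j})-y_p^1\,(w_{ij}-w_{i,j-1}),\qquad\gamma_p:=\beta\|(Bu)_p\|.\tag{5}$$
If $p\in E$ and $(Bu)_p=0$, we give $C$ the two rows of the map $w\mapsto(Bw)_p$, and $\Gamma$ two zero entries.

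For $p,\tilde p\in V$, let $L_{p\tilde p}:=1$ if $\tilde p$ is one of the four neighbors of $p$ and is updated before $p$, and let $L_{p\tilde p}:=0$ otherwise. We set $M:=I$ for the Jacobi algorithm and $M:=I-\rho L$ for the Gauss-Seidel algorithm. In both cases
$$\det M=1,\qquad\tfrac12(M+M^\top)\succeq(1-2\rho)I.\tag{6}$$

**Proposition 2.1.** *At a nondegenerate fixed point, the nonzero eigenvalues of the Jacobian matrix of the reduced map are, with multiplicities, the numbers $z=1/(1-\zeta)$, where $\zeta$ is a root of*
$$P_M(\zeta):=\det\begin{bmatrix}\zeta M&\rho(1-\zeta^2)C^\top\\-C&\zeta I+\Gamma\end{bmatrix}.$$

*Proof.* Let $w$, $\hat r$ and $\hat b$ be the perturbations of $u_V$, $(Bu-d)_E$ and $b_E$. With $B$ restricted to $E$ and $V$, the linearized iteration is
$$M(w^{k+1}-w^k)=-\rho B^\top(\hat r^k+\hat b^k),\qquad\hat b^{k+1}=D\Pi\,(\hat b^k+Bw^{k+1}),\qquad\hat r^{k+1}=\hat b^{k+1}-\hat b^k.$$
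If $(Bu)_p=0$, the corresponding block of $D\Pi$ is the identity. Otherwise it is $(1+\gamma_p)^{-1}$ times the orthogonal projection onto the line spanned by $(y_p^2,-y_p^1)$.

The characteristic polynomial is the determinant of the system obtained by replacing the shift in $k$ with multiplication by $z$. For $z\ne0$, put $\zeta:=1-1/z$. The third equation gives $\hat r=\zeta\hat b$, and the second shows that the components of $\hat b$ in the kernel of $D\Pi$ vanish. These eliminations contribute only powers of $z$ to the determinant. Let $\eta$ collect the other components of $\hat b$. After their rows are multiplied by constant multiples of $1/z$, the remaining equations are
$$\zeta Mw+\rho(1-\zeta^2)C^\top\eta=0,\qquad(\zeta I+\Gamma)\eta=Cw.\tag{7}$$
Their determinant is $P_M(\zeta)$. Finally, $P_M(1)=\det(I+\Gamma)\ne0$, so every root gives an eigenvalue. □

**Lemma 2.2.** *At a nondegenerate fixed point, $u$ is the only solution of (1) if and only if $C$ has full column rank. In that case every eigenvector for the eigenvalue $1$ has $w=0$.*

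*Proof.* If $Cw=0$, then $(u+tw,y)$ satisfies (4) for small $|t|$. Conversely, every solution $\tilde u$ satisfies (4) with the same dual solution $y$. By nondegeneracy, $\tilde u-u$ is supported on $V$ and lies in the kernel of $C$. This proves the first assertion.

For $\zeta=0$, equations (7) give $\eta^*\Gamma\eta=\eta^*Cw=0$. Hence $Cw=\Gamma\eta=0$, and so $w=0$. □

## 3 A Limit on the Acceleration

Throughout this section, $\rho\le1/8$, the fixed point is nondegenerate and the solution is unique. We first show that a slow eigenvalue of the Jacobi algorithm lies close to $1$.

**Lemma 3.1.** *If $\zeta$ is a root of $P_I$ and $z=1/(1-\zeta)$, then $|\zeta|^2\le|z|^{-2}-1$. In particular, $g_J>0$.*

*Proof.* Let $(w,\eta)$ be a nonzero solution of (7) with $M=I$, and put $X:=(w,(1-\zeta)\eta)$. Then $X\ne0$ and
$$\zeta\begin{bmatrix}\rho^{-1}I&C^\top\\C&I\end{bmatrix}X+\begin{bmatrix}0&C^\top\\-C&\Gamma\end{bmatrix}X=0.$$
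The first matrix is positive definite because $\rho\|C\|^2\le\rho\|B\|^2<1$. The second has a positive semidefinite symmetric part. Multiplying by $X^*$, we find that $\operatorname{Re}\zeta\le0$. Thus $|z|^{-2}=|1-\zeta|^2\ge1+|\zeta|^2$. □

The Jacobian matrices need not be normal, and their difference need not be small compared with $g_J$. Instead of perturbing eigenvalues, we therefore compare Taylor coefficients.

**Lemma 3.2.** *Let $n:=|V|$. There is an integer $\nu\ge0$, the same for both algorithms, such that for $|\zeta|<1$*
$$\frac{P_M(\zeta)}{(1-\zeta^2)^n}=\zeta^\nu\sum_{k\ge0}a_k(M)\zeta^k,$$
*where $a_0(M)=a_0(I)>0$ and $a_k(M)\ge(3/4)^ka_k(I)\ge0$ for all $k$.*

*Proof.* For a set $S$ of rows of $C$, let $C_S$ be the corresponding submatrix, and let the columns of $U_S$ be an orthonormal basis of its kernel. We expand $P_M$ in the diagonal entries of $\zeta I+\Gamma$. The coefficient of $\prod_{j\notin S}(\zeta+\gamma_j)$ is
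$$\det\begin{bmatrix}\zeta M&\rho(1-\zeta^2)C_S^\top\\-C_S&0\end{bmatrix}.$$
It vanishes if the rows in $S$ are dependent. Otherwise we evaluate it in an orthonormal basis of $\mathbb R^V$ that extends $U_S$. This gives
$$\frac{P_M(\zeta)}{(1-\zeta^2)^n}=\sum_S\rho^{|S|}\det(C_SC_S^\top)\det(U_S^\top MU_S)\left(\frac{\zeta}{1-\zeta^2}\right)^{n-|S|}\prod_{j\notin S}(\zeta+\gamma_j),\tag{8}$$
where $S$ runs over the independent sets of rows and empty determinants equal one.

By (6), the eigenvalues of the real matrix $U_S^\top MU_S$ have real part at least $3/4$. Hence
$$\det(U_S^\top MU_S)\ge(3/4)^{n-|S|},\tag{9}$$
and this determinant equals one if $M=I$ or $|S|=n$. In particular, every term of (8) has nonnegative Taylor coefficients.

The term belonging to $S$ vanishes at zero to the order
$$\nu_S:=n-|S|+\#\{j\notin S:\gamma_j=0\}.$$
Let $\nu$ be the least of these orders. By Lemma 2.2, each $S$ is contained in an independent set $\tilde S$ of size $n$, and
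$$\nu_S\ge n-|S|+\nu_{\tilde S}\ge n-|S|+\nu.$$
Consequently, only sets with $n-|S|\le k$ contribute to $a_k(M)$. The result now follows from (9). □

We can now prove the main result of this section.

**Theorem 3.3.** *Suppose that $\rho\le1/8$ and that (1) has a unique solution. At a nondegenerate fixed point whose clusters have at most $n$ pixels, and for every fixed order of the pixels,*
$$g_{GS}\le20\,n\sqrt{g_J}.$$

*Proof.* Since $g_{GS}\le1$, we may assume that $20n\sqrt{g_J}<1$. Let $\zeta_0\ne0$ be a root of $P_I$ whose eigenvalue has modulus $1-g_J$. The matrices $M$, $C$ and $\Gamma$ split into blocks according to the clusters, so $P_I$ and $P_M$ factor in the same way. We keep only a cluster to which $\zeta_0$ belongs, and may thus assume that $|V|=n$.

Put $t:=\frac43|\zeta_0|$. By Lemma 3.1 and $g_J<1/400$,
$$t\le\frac43\cdot\frac{\sqrt{2g_J}}{1-g_J}\le1.9\sqrt{g_J}<\frac{0.095}{n}.\tag{10}$$
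Let $M=I-\rho L$ and $a_0:=a_0(I)$. Since $P_I(\zeta_0)=0$, Lemma 3.2 yields
$$a_0\le\sum_{k\ge1}a_k(I)|\zeta_0|^k\le\sum_{k\ge1}a_k(M)t^k.$$
It follows that
$$\frac{P_M(t)}{a_0t^\nu}\ge2(1-t^2)^n\ge2(1-nt^2)>1.98.\tag{11}$$

The matrix $C$ has at most $6n$ rows, so by (8) the degree of $P_M$ is at most $7n$. The left side of (11) equals $\prod_i(1-t/\zeta_i)$, where $\zeta_i$ are the nonzero roots of $P_M$. Such roots therefore exist. If $R$ is their least modulus, then $e^{7nt/R}>1.98$, and (10) gives
$$R\le\frac{7nt}{0.68}\le20n\sqrt{g_J}.$$
A root of modulus $R$ gives an eigenvalue $z\ne1$ with $|z|\ge1/(1+R)\ge1-R$. Hence $g_{GS}\le R$. □

We remark that if $1-g_J$ is itself an eigenvalue of the Jacobi algorithm, we may take $|\zeta_0|=g_J/(1-g_J)$, and the same proof gives $g_{GS}\le20n\,g_J$. For bounded $n$, an unbounded speed-up thus requires the slowest mode of the Jacobi algorithm to oscillate.

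## 4 Images Attaining the Limit

In this section we show that the exponent in Theorem 3.3 cannot be improved. We begin with three tools, which will also be used in Section 5. For $s\in[0,1]$ we write $s':=\sqrt{1-s^2}$.

The first tool allows us to prescribe the solution. For a rectangular array $u$, put $y_p:=(Bu)_p/\|(Bu)_p\|$ if $(Bu)_p\ne0$, and $y_p:=0$ otherwise. The entries of $f=B^\top y$ are
$$f_{ij}=y_{ij}^1+y_{ij}^2-y_{i+1,j}^1-y_{i,j+1}^2,\tag{12}$$
where terms outside the array are omitted.

**Lemma 4.1.** *Let $\lambda>1$, let $u$ have at most $q$ rows and $q$ columns, and let $V$ be a set of pixels outside its first row and column. Suppose that $|f_p|=\lambda$ on $V$ and $|f_p|<\lambda$ elsewhere. Suppose also that the first row and the first column, viewed as sequences, have no strict interior local extremum. Then there is a $q\times q$ image $x$ with a nondegenerate fixed point whose image component has lower right block $u$ and whose set of free pixels is $V$.*

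*Proof.* Extend $u$ by repeating its first row upward and then its first column to the left. This does not change $y$ or $f$ on the block. At a new pixel, $f_p$ is zero or the difference of the signs of two consecutive increments of the first row or column. By hypothesis, $|f_p|\le1$ there. Set $x_p:=u_p+\operatorname{sign}f_p$ on $V$ and $x_p:=u_p$ elsewhere. Then (4) holds with strict inequalities. □

The second tool is a last row which adjusts $f$ but has almost no effect on the eigenvalues. Let $\varepsilon>0$ be small. Suppose that rows $1,\dots,i-1$ of a four-column array $\beta u$ have entries of size $O(1/\varepsilon)$. Given $s_2,s_3,s_4\in(0,1]$, bounded away from zero, define
$$\beta u_{i1}:=-\varepsilon^{-2},\qquad u_{ij}:=\frac{s_ju_{i,j-1}+s_j'u_{i-1,j}}{s_j+s_j'},\quad j=2,3,4.\tag{13}$$
These entries are negative and of exact order $\varepsilon^{-2}$. Hence
$$y_{i1}=(-1,0),\qquad y_{ij}=(-s_j,s_j'),\qquad\gamma_{ij}\asymp\varepsilon^{-2}.$$

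The third tool is the Schur complement formula. If $(Bu)_p\ne0$ for all $p\in E$, then
$$P_M(\zeta)=\left(\rho(1-\zeta^2)\right)^{|V|}\det Z(\zeta)\prod_{p\in E}(\zeta+\gamma_p),\qquad Z(\zeta):=\frac{\zeta M}{\rho(1-\zeta^2)}+\sum_{p\in E}\frac{c_pc_p^\top}{\zeta+\gamma_p}.\tag{14}$$

**Theorem 4.2.** *Let $q\ge4$ and $1+1/\sqrt2<\lambda<9/5$, and let $\alpha,\beta>0$ satisfy $\rho\le1/8$. Let the pixels be ordered column by column, row by row, or in red-black order. For each sufficiently small $\varepsilon>0$ there is a real $q\times q$ image with a unique solution and a nondegenerate fixed point with three free pixels, such that*
$$g_J\asymp\varepsilon^2\quad\text{and}\quad g_{GS}\asymp\varepsilon\qquad\text{as }\varepsilon\to0.$$
*Neither Jacobian matrix has the eigenvalue $1$.*

*Proof.* **Step 1: the image.** Let $(h_1,h_2)$ be the unit vector with positive entries and $h_2-h_1=\varepsilon$. For $\sigma\in(0,1)$, let the first three rows of $\beta u$ be
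$$\begin{bmatrix}
-1/\varepsilon&-1/\varepsilon&-1/\varepsilon&-1/\varepsilon\\
-\sigma'-\varepsilon^2h_2&-\sigma'-\varepsilon^2h_1&\sigma&-\varepsilon^2(\varepsilon+\varepsilon')\\
-\sigma'-\varepsilon^2h_2&-\sigma'&0&-\varepsilon^2\varepsilon'
\end{bmatrix}.$$
Then $y_{1j}=0$ and $y_{2j}=(1,0)+O(\varepsilon)$ for all $j$, while
$$y_{31}=0,\qquad y_{32}=(h_1,h_2),\qquad y_{33}=(-\sigma,\sigma'),\qquad y_{34}=(\varepsilon,-\varepsilon').$$
By (12), $f_{23}$ is continuous in $\sigma$ and equals $1+\sigma+O(\varepsilon)$ uniformly. We may therefore choose $\sigma=\lambda-1+O(\varepsilon)$ so that $f_{23}=\lambda$.

We add a fourth row by (13) with $(s_2,s_3,s_4)=(s,t,1)$, where
$$s:=\lambda+\sigma'-h_1-h_2,\qquad t:=\lambda+\sigma-\sigma'-\varepsilon'.$$
In the limit $\varepsilon\to0$ we have $\sigma\in(1/\sqrt2,4/5)$, and thus
$$s=1+\sigma+\sigma'-\sqrt2\in(0.98,1),\qquad t=2\sigma-\sigma'\in(1/\sqrt2,1).$$
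The choice is therefore admissible for small $\varepsilon$, and it gives $f_{32}=f_{33}=\lambda$ exactly. By (12), $f$ tends to
$$\begin{bmatrix}
-1&-1&-1&-1\\
1&1-\frac1{\sqrt2}&\lambda&1\\
1-\frac1{\sqrt2}&\lambda&\lambda&0\\
-1-s'&s'-s-t'&t'-t&-1
\end{bmatrix}.$$
Since $s',t'<1/\sqrt2$, the entries other than $\lambda$ have modulus less than $1+1/\sqrt2<\lambda$. Lemma 4.1 applies with $V=\{(3,2),(2,3),(3,3)\}$.

Let $e_1,e_2,e_3$ be the coordinate vectors of these three pixels, and put $v:=(-\sigma,-\sigma',\sigma+\sigma')$. The set $E$ has seven elements, and (5) gives the following data.

| $p$ | $c_p$ | $\gamma_p$ |
|---|---|---|
| $(3,2)$ | $\varepsilon e_1$ | $\varepsilon^2$ |
| $(3,4)$ | $\varepsilon e_3$ | $\varepsilon^2$ |
| $(3,3)$ | $v$ | $1$ |
| $(2,3)$, $(2,4)$ | $\mp(1+O(\varepsilon))e_2$ | $\varepsilon^{-1}+O(1)$ |
| $(4,2)$, $(4,3)$ | $O(1)$ | $\asymp\varepsilon^{-2}$ |

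The matrix $C$ has rank three, so the solution is unique. In each of the stated orders, $(3,3)$ is updated either after both other free pixels or before both. Since $P_{M^\top}=P_M$ by (8), we may take $L=e_3(e_1+e_2)^\top$. In the limits below, $\sigma$ and $v$ denote their values at $\varepsilon=0$.

**Step 2: the roots that do not tend to zero.** In the determinant defining $P_M$, divide each of the four rows with large $\gamma_p$ by $\gamma_p$. The resulting polynomial converges coefficientwise to
$$\zeta^4\left(\zeta(\zeta+1)+\mu(1-\zeta^2)\right),\qquad\mu:=\rho\,v^\top M^{-1}v.$$
Here $M^{-1}$ is $I$ or $I+\rho L$, while $\|v\|^2=1+(\sigma+\sigma')^2$ and $v^\top Lv=-(\sigma+\sigma')^2$. Hence $0<\mu\le3/8$, and both roots of the quadratic factor have negative real part.

It follows that exactly four roots of $P_M$ tend to zero. The others tend to infinity or to a root of the quadratic factor. The moduli of their eigenvalues therefore stay below a constant less than one.

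**Step 3: the four small roots.** Uniformly for $\xi$ in compact subsets of $\mathbb C\setminus\{0\}$, the table gives
$$\varepsilon^{-1}Z(\varepsilon\xi)=\frac{c_{33}c_{33}^\top}{\varepsilon(1+\varepsilon\xi)}+W(\xi)+O(\varepsilon),\qquad W(\xi):=\frac\xi\rho M+2e_2e_2^\top+\frac1\xi(I-e_2e_2^\top).$$
If the columns of $U$ are an orthonormal basis of $v^\perp$, it follows that
$$\varepsilon^{-2}\det Z(\varepsilon\xi)=\|v\|^2\det\left(U^\top W(\xi)U\right)+O(\varepsilon).\tag{15}$$

Put $\theta:=\sigma/(\sigma+\sigma')\in(0,1)$, so that $v$ is parallel to $(-\theta,\theta-1,1)$. We obtain $U$ by normalizing the orthogonal vectors
$$\phi:=(1,0,\theta),\qquad\chi:=\left(-\theta(1-\theta),\ 1+\theta^2,\ 1-\theta\right).$$
Write $(m_{ij}):=U^\top MU/\rho$ and $k:=\chi_2^2/\|\chi\|^2\in(0,1)$. Since $\phi_2=0$, the determinant on the right of (15) equals $\xi^{-2}Q(\xi)$, where
$$Q(\xi):=(m_{11}\xi^2+1)(m_{22}\xi^2+2k\xi+1-k)-m_{12}m_{21}\xi^4.$$
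By (6), $m_{11}>0$ and $\det(m_{ij})>0$. Thus $Q$ has four roots $\xi_i$, none of which is zero. By (14), (15) and Rouché's theorem, the four small roots of $P_M$ are $\varepsilon(\xi_i+o(1))$, and $o(1)$ can be replaced by $O(\varepsilon)$ when $\xi_i$ is simple. In particular, $P_M(0)\ne0$.

For the Jacobi algorithm, $(m_{ij})=I/\rho$, and $\mathrm i\sqrt\rho$ is a simple root of $Q$. The root $\zeta=\mathrm i\sqrt\rho\,\varepsilon+O(\varepsilon^2)$ satisfies $|1-\zeta|=1+O(\varepsilon^2)$. Hence $g_J=O(\varepsilon^2)$.

For the Gauss-Seidel algorithm,
$$\phi^\top L\chi=\theta(1-\theta+2\theta^2)>0,\qquad\chi^\top L\phi=1-\theta>0,$$
so $m_{12}m_{21}>0$. Replace both off-diagonal entries of $(m_{ij})$ by $\sqrt{m_{12}m_{21}}$. This gives a symmetric positive definite matrix $\tilde m$ with
$$Q(\xi)=\det\left(\xi^2\tilde m+\xi\operatorname{diag}(0,2k)+\operatorname{diag}(1,1-k)\right).$$
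Let $w=(w_1,w_2)\ne0$ be a null vector of this matrix at a root $\xi$. Then $w_2\ne0$, since otherwise the second row would give $\xi^2\tilde m_{21}w_1=0$. Multiplying by $w^*$ shows that $\xi$ solves a quadratic equation with three positive coefficients. Thus $\operatorname{Re}\xi<0$ for all four roots. Together with Step 2, this gives $g_{GS}\ge c\,\varepsilon$ for some $c>0$.

Finally, Theorem 3.3 gives $c\,\varepsilon\le g_{GS}\le60\sqrt{g_J}=O(\varepsilon)$, which proves both asserted orders. □

## 5 Failure of Convergence at Every Step Size

Theorem 3.3 bounds $g_{GS}$ from above. We now show that $g_{GS}$ has no positive lower bound in terms of $g_J$, and that the convergence theorem of [7] does not extend to the Gauss-Seidel algorithm for any step size.

**Theorem 5.1.** *Let $q\ge4$, $3/2\le\lambda<2$ and $\alpha,\beta>0$, and fix any order of the pixels.*

*(a) There is a real $q\times q$ image with a unique solution and a nondegenerate fixed point at which $g_{GS}<0$.*

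*(b) There are a real $q\times q$ image with a unique solution and initial vectors $(u^0,d^0,b^0)$ for which the Gauss-Seidel iterates $u^k$ are periodic and not constant.*

*Proof.* **Step 1: the images.** We use a small $\tau>0$ and two parameters $\kappa,\ell>0$. Let $(h_1,h_2)$ be the unit vector with positive entries and $h_1-h_2=\varepsilon\sqrt{\rho\kappa}$. Put $\gamma:=\rho\ell\varepsilon$, and let the first two rows of $\beta u$ be
$$\begin{bmatrix}
\gamma h_1&\gamma h_1&\gamma h_1&(\tau+\tau')/\varepsilon\\
\gamma h_2&\gamma h_2&0&\tau'/\varepsilon
\end{bmatrix}.$$
For small $\varepsilon$ we have $y_{11}=y_{12}=y_{13}=0$ and
$$y_{14}=(0,1),\qquad y_{21}=y_{22}=(-1,0),\qquad y_{23}=-(h_1,h_2),\qquad y_{24}=(-\tau,\tau').$$
We add a third row by (13) with $(s_2,s_3,s_4)=(12/13,s,t)$, where
$$s:=h_1+h_2+\tau'-\lambda,\qquad t:=\lambda+\tau-\tau'.$$
As $\varepsilon,\tau\to0$, these numbers tend to $1+\sqrt2-\lambda$ and $\lambda-1$, which lie in $(0,1)$. The choice gives $f_{23}=-\lambda$ and $f_{24}=\lambda$ exactly, and $f$ tends to
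$$\begin{bmatrix}
1&1&\frac1{\sqrt2}-1&1\\
0&\frac1{\sqrt2}-\frac1{13}&-\lambda&\lambda\\
-\frac{18}{13}&-\frac7{13}-s'&s'-s-t'&t'-t
\end{bmatrix}.$$
In the limit, $s'<0.911$. The entry $s'-s-t'$ increases with $\lambda$ and lies between $-1.38$ and $0.5$. Hence the entries other than $\pm\lambda$ have modulus less than $1.45$.

Put
$$v:=(-\tau,\tau+\tau'),\qquad D:=v_2^2,\qquad A:=v_1^2+v_2^2+\rho v_1v_2=D-\tau\left(\rho(\tau+\tau')-\tau\right).$$
We fix $\tau$ so small that $0<A<D$ and that, in the limit $\varepsilon\to0$, we still have $s,t\in(0,1)$ and the ten other entries of $f$ have modulus less than $3/2$. Then Lemma 4.1 applies with $V=\{(2,3),(2,4)\}$ for all small $\varepsilon$, uniformly for $(\kappa,\ell)$ in compact subsets of $(0,\infty)^2$.

Let $e_1,e_2$ be the coordinate vectors of the two free pixels. By (5),
$$c_{23}=\varepsilon\sqrt{\rho\kappa}\,e_1,\quad\gamma_{23}=\rho\ell\varepsilon,\qquad c_{24}=v,\quad\gamma_{24}=1/\varepsilon.$$
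The other two elements of $E$, namely $(3,3)$ and $(3,4)$, have $\gamma_p\asymp\varepsilon^{-2}$. The matrix $C$ has rank two, so the solution is unique.

**Step 2: the eigenvalues.** After division by the three large $\gamma_p$, the polynomial $P_M$ tends to $\zeta^3$. Thus three roots tend to zero, and all other eigenvalues tend to zero. Moreover, locally uniformly for $\xi\ne-\ell$,
$$\varepsilon^{-1}Z(\rho\varepsilon\xi)\longrightarrow\xi M+vv^\top+\frac{\kappa}{\xi+\ell}\,e_1e_1^\top.$$
The free pixels are neighbors, so $M$ is $I-\rho e_2e_1^\top$ or its transpose. In either case the determinant of the limit, multiplied by $\xi+\ell$, is
$$Q(\xi):=\xi(\xi+A)(\xi+\ell)+\kappa(\xi+D).$$
We have $Q(-\ell)\ne0$ whenever $\ell<D$. In that case, by (14) and Rouché's theorem, the three small roots of $P_M$ are $\rho\varepsilon(\xi_i+o(1))$, where $\xi_i$ are the roots of $Q$.

Choose $\ell_0\in(0,D-A)$, and put
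$$\kappa_0:=\frac{A\ell_0(A+\ell_0)}{D-A-\ell_0},\qquad\omega:=\sqrt{A\ell_0+\kappa_0}.$$
For these values, $Q(\xi)=(\xi+A+\ell_0)(\xi^2+\omega^2)$.

We now use the root near $\mathrm i\omega$ as the parameter. The equation $Q(\xi_0)=0$ can be written as
$$\ell+\kappa R(\xi_0)=-\xi_0,\qquad R(\xi):=\frac{\xi+D}{\xi(\xi+A)}.$$
Since $\operatorname{Im}R(\mathrm i\omega)=-\omega/\kappa_0\ne0$, it determines real numbers $\kappa$ and $\ell$ as smooth functions of $\xi_0$ near $\mathrm i\omega$. Let $\mathcal D$ be a closed disk about $\mathrm i\omega$ of radius less than $\omega$. We take it so small that, on $\mathcal D$, we have $\kappa>0$ and $0<\ell<D$, and the third root of $Q$ is negative.

Set $\varepsilon:=2\pi/(N\rho\omega)$ with a large integer $N$. For each $\xi_0\in\mathcal D$, the Jacobian matrix then has a simple nonreal eigenvalue $z=z(\xi_0)$, which depends continuously on $\xi_0$ and satisfies
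$$z^N=\left(1-\rho\varepsilon(\xi_0+o(1))\right)^{-N}\longrightarrow e^{2\pi\xi_0/\omega}\qquad\text{as }N\to\infty,\tag{16}$$
uniformly on $\mathcal D$. All eigenvalues other than $z$ and $\bar z$ lie in the open unit disk. If $\operatorname{Re}\xi_0>0$, then $|z|>1$ for large $N$. This proves (a).

**Step 3: a periodic orbit.** We use the Lyapunov-Schmidt reduction familiar from the bifurcation theory of maps [6]. The function $e^{2\pi\xi_0/\omega}-1$ has exactly one zero in $\mathcal D$, which is simple and lies at the center. By (16), we can fix $N$ so that $z(\xi_0)^N-1$ does not vanish on $\partial\mathcal D$ and has winding number one there.

Let $T$ be the reduced map in coordinates centered at its fixed point. Using the spectral decomposition, choose real linear coordinates $(X_1,X_2)$, with $X_1\in\mathbb C$, which depend continuously on $\xi_0\in\mathcal D$ and in which
$$T(X_1,X_2)=(zX_1,\ KX_2)+O(\|X\|^2).$$
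The spectral radius of $K$ is less than one, so $I-K^N$ is invertible.

Put $X_1:=\delta$, a small positive number. By the implicit function theorem and the compactness of $\mathcal D$, the second component of the equation $T^N(X)=X$ has a solution $X_2=O(\delta^2)$ that is continuous in $\xi_0$. The first component, divided by $\delta$, becomes
$$z(\xi_0)^N-1+O(\delta)=0.$$
Its left side is continuous on $\mathcal D$ and, for small $\delta$, has winding number one on $\partial\mathcal D$. It therefore vanishes at some $\xi_0\in\mathcal D$. For the corresponding image, $T$ has a periodic orbit within distance $O(\delta)$ of the fixed point.

Give all variables outside the reduced map their fixed-point values. By nondegeneracy, for small $\delta$ we obtain a periodic orbit of the full iteration (2) and (3).

It remains to show that $u^k$ is not constant. Let $w$ be the image component of the eigenvector for $z$ that defines the coordinate $X_1$. Since $\zeta=1-1/z$ is not real, the second equation of (7) shows that $w\ne0$. For $k=0,1$ we have
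$$u_V^{k+1}-u_V^k=\delta\operatorname{Re}\left(z^k(z-1)w\right)+O(\delta^2).$$
As $z$ is not real, the two real parts cannot both vanish. By compactness, the larger of their norms is bounded below on $\mathcal D$. Hence $u^k$ is not constant for small $\delta$, and (b) is proved. □

When $\rho\le1/8$, the Jacobi algorithm converges on these same images from all initial vectors [7, Theorem 4.1]. The failure is therefore caused by the sweep alone.

We also remark that replacing $(x,\alpha,\beta)$ by $(cx+c_0,\alpha/c,\beta/c)$, with constants $c>0$ and $c_0$, only rescales and shifts the iterates and leaves $\lambda$ and $\rho$ unchanged. For prescribed $\lambda$ and $\rho$, the images in Theorems 4.2 and 5.1 can thus be taken with values in $[0,255]$.

## 6 Conclusions

At a unique, strictly complementary solution of the isotropic L1/TV model, and for $\rho\le1/8$, a Gauss-Seidel sweep can reduce the asymptotic number of iterations per digit at most to its square root, up to a factor proportional to the largest cluster size. For $1+1/\sqrt2<\lambda<9/5$ and the usual orders, this gain occurs already on $4\times4$ images. For $3/2\le\lambda<2$, the sweep can instead prevent convergence on images of the same size, whatever the step size and the fixed order.

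Our rate statements are local, and we do not claim that the factor $20n$ is optimal. The examples are real-valued images with gradients of very different magnitudes, so they do not describe typical 8-bit images. The cycle in Theorem 5.1 starts from chosen initial vectors. We have not proved nonconvergence from the default initialization $u^0=x$, $d^0=b^0=0$.
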